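# A short proof of the complexity bound for FISTA restart with automatic estimation of the growth parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aujol, Dossal, Labarrière and Rondepierre introduced a restart scheme for FISTA that needs no prior knowledge of the growth parameter, and bounded its total number of iterations. We give a short, self-contained proof of their bound for the same algorithm. The objective is convex and composite, its smooth part has an $L$-Lipschitz gradient, and it has quadratic growth with parameter $\mu\leqslant L$. The original proof also uses this last inequality. Our argument rests on one observation: a single failed doubling test certifies geometric decay over all the preceding runs of the current length. The resulting bound is slightly sharper, and the range of the algorithm's parameter extends from $C>4$ to $C>2$. The same observation raises the guaranteed exponent for function values from about $\frac1{12}\sqrt{\mu/L}$ to $\frac{\log 2}{2}\sqrt{\mu/L}$ (for $C=4$), with a prefactor of order $(L/\mu)^2$.

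**Key-words** FISTA, restart, quadratic growth, doubling rule, iteration complexity.

## 1 Introduction

This article simplifies the analysis of the automatic restart scheme of Aujol, Dossal, Labarrière and Rondepierre [4]. Their scheme minimizes a convex function $F=f+h$, where $\nabla f$ is $L$-Lipschitz and $F$ has quadratic growth with an unknown parameter $\mu$. It runs FISTA for $n_i$ iterations from a point $r_i$ to obtain $r_{i+1}$. After each run from the second on, it estimates $\mu$ and decides whether to double the length of the next run. It stops when the gradient mapping has norm at most $\varepsilon$.

The main result of that paper [4, Theorem 1] is the following bound, for a parameter $C>4$ and with $F^*=\min F$:

$$\sum_{i=0}^{j} n_i \leqslant \frac{4C}{\log\left(\frac{C^2}{4}-1\right)}\sqrt{\frac{L}{\mu}}\left(2\log\left(\frac{C^2}{4}-1\right)+\log\left(1+\frac{16}{C^2-16}\frac{2(F(r_0)-F^*)}{L\varepsilon^2}\right)\right). \tag{1}$$

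The inequality $\mu\leqslant L$ is implicit in this statement (see Remark 1).

The estimate of $\mu$ computed at step $t$ is a minimum of quotients, one for each earlier run. The proof in [4] keeps only the last quotient at each step. Its reference value $F(r_t)$ therefore changes from one inequality to the next, and the inequalities must be rearranged before they can be chained.

We fix $t$ and use all the quotients that belong to the current run length. They share the same reference value, so their product telescopes. What remains is the usual argument for restart with a fixed period, with $F(r_t)$ in place of $F^*$. This proves (1) with better constants.

Section 2 sets out the framework and the related work. Section 3 states the algorithm and the results, and Section 4 contains all the proofs.

## 2 State of the art

### 2.1 Framework

**Definition 1.** *A function $F:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ satisfies $\mathcal H(\mu)$, where $\mu>0$, when the following conditions hold.*

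*i. $F=f+h$, with $f$ convex and differentiable, $\nabla f$ $L$-Lipschitz, and $h$ proper, convex and lower semicontinuous.*

*ii. $F$ attains its minimum $F^*$ on a non-empty set $X^*$.*

*iii. $F$ has quadratic growth:*

$$\forall x\in\mathbb R^N,\quad \frac\mu2\, d(x,X^*)^2\leqslant F(x)-F^*. \tag{2}$$

The Forward-Backward step and the gradient mapping are

$$y^+=\operatorname{prox}_{h/L}\left(y-\tfrac1L\nabla f(y)\right),\qquad g(y)=y-y^+. \tag{3}$$

The only property of this step that we need is the classical inequality [5, Lemma 2.3]

$$\forall x,y\in\mathbb R^N,\quad F(y^+)+\frac L2\|y^+-x\|^2\leqslant F(x)+\frac L2\|y-x\|^2. \tag{4}$$

It holds because $y^+$ minimizes the $L$-strongly convex function $f(y)+\langle\nabla f(y),\cdot-y\rangle+\frac L2\|\cdot-y\|^2+h$, which lies between $F$ and $F+\frac L2\|\cdot-y\|^2$.

### 2.2 Literature review

When $\mu$ is known, restarting with a fixed period close to $2e\sqrt{L/\mu}$ gives an error $\mathcal O\big(e^{-\frac1e\sqrt{\mu/L}\,k}\big)$ after $k$ iterations. The proof multiplies the contraction factors of the successive runs; see Necoara, Nesterov and Glineur [8].

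When $\mu$ is unknown, Nesterov [9] tests a guess against the observed decay of the gradient mapping. Fercoq and Qu [7] extend this approach to quadratic growth. They bound the number of runs made with each guess and then sum a geometric series of periods. We count iterations in the same way.

Alamo, Limon and Krupa [2] use a doubling rule based on function values, which inspired [4], and they obtain a better constant with another scheme in [1]. Aujol et al. [3] add backtracking to the scheme of [4] and obtain a bound of the same shape as (1).

We know of no proof of (1) other than that of [4]. Ours keeps its general plan, which is to show that the lengths are bounded and cannot stay constant for long. Proposition 1 and Lemma 1 below are known, and we reprove them for completeness. The new step is Lemma 2. Table 1 compares the two arguments.

| | Proof in [4] | Present proof |
|---|---|---|
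| Doubling tests used for a given length | One per run | One in total |
| Decaying quantity | $F(r_{i-1})-F(r_i)$ | $(F(r_i)-F(r_t))/n_i^2$, with $t$ fixed |
| Recurrences | Two, with ratios $\frac{16}{C^2-16}$ and $\frac4{C^2-4}$ | One, with ratio $\frac4{C^2}$ |
| Grouping of the runs | By Euclidean division into windows | By length |
| Admissible parameters | $C>4$ | $C>2$ |

Table 1: Ingredients of the two proofs of (1).

## 3 Contributions

### 3.1 The restart scheme and its complexity

The two algorithms below are those of [4].

**Algorithm 1: FISTA$(z,n)$**

> Set $x_0=y_0=z^+$. For $k=1,\dots,n$, set
> $$x_k=y_{k-1}^+,\qquad y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1}).$$
> Return $x_n$.

**Algorithm 2: Restart scheme**

> Given $r_0\in\mathbb R^N$, set $n_0=n_1=\lfloor 2C\rfloor$ and $r_1=\mathrm{FISTA}(r_0,n_0)$. For $j=2,3,\dots$:
>
> 1. Compute $r_j=\mathrm{FISTA}(r_{j-1},n_{j-1})$ and
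> $$\tilde\mu_j=\min_{1\leqslant i<j}\ \frac{4L}{(n_{i-1}+1)^2}\,\frac{F(r_{i-1})-F(r_j)}{F(r_i)-F(r_j)}. \tag{5}$$
> 2. *Doubling test.* If $n_{j-1}\leqslant C\sqrt{L/\tilde\mu_j}$, set $n_j=2n_{j-1}$. Otherwise set $n_j=n_{j-1}$.
> 3. *Exit test.* If $\|g(r_j)\|\leqslant\varepsilon$, return $r_j$.

A quotient with zero denominator in (5) is read as $+\infty$. As in [4], a call to FISTA$(z,n)$ counts as $n$ iterations. All indices below are indices that the algorithm reaches. We write $\Delta=F(r_0)-F^*$ and $\log_+a=\log\max\{1,a\}$.

**Theorem 1.** *Let $F$ satisfy $\mathcal H(\mu)$ with $0<\mu\leqslant L$, and let $C>2$ and $\varepsilon>0$. Then Algorithm 2 stops. Every index $j$, including the exit index, satisfies*

$$\sum_{i=0}^jn_i\leqslant 4CM\sqrt{\frac L\mu},\qquad\text{where}\quad M=2+\frac{\log_+\left(\frac{16}{C^2}\frac{2\Delta}{L\varepsilon^2}\right)}{\log\frac{C^2}4}. \tag{6}$$

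*In particular, (1) holds whenever $C>4$.*

**Remark 1.** The condition $\mu\leqslant L$ is not written in [4, Theorem 1], but it is used in the last line of [4, Section 4.7]. It cannot simply be dropped. On $\mathbb R$, take $f(x)=\frac L2x^2$, $h(x)=\frac{\mu-L}2x^2$ and $r_0=\mu^{-1/2}$, so that $\Delta=\frac12$. As $\mu\to\infty$, the right side of (1) tends to $0$, while the left side is at least $\lfloor2C\rfloor$. No function is excluded by the condition: if $\mu>L$, then $\mathcal H(L)$ holds and Theorem 1 applies with $L$ in place of $\mu$.

The lemmas behind Theorem 1 also give a rate for function values. This rate plays no part in the proof of the theorem.

**Corollary 1.** *Under the assumptions of Theorem 1, let $K=\frac1C\log\min\{C,\frac{C^2}4\}$. Then every index $j$ satisfies*

$$F(r_j^+)-F^*\leqslant F(r_j)-F^*\leqslant\left(\frac{3C^4L}{8\mu}\right)^2\Delta\,\exp\left(-K\sqrt{\frac\mu L}\sum_{i=0}^{j-1}n_i\right). \tag{7}$$

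By Lemma 1 below, including $n_j$ in the sum costs a factor of at most $e^{2CK}\leqslant C^2$. For $C>4$, the constant $K=\frac{\log C}C$ is more than twice $\frac1{4C}\log(\frac{C^2}4-1)$, so (7) implies the rate in [4, Corollary 1].

The value $C=6.38$ recommended in [4] gives $K\approx0.29$, compared with about $\frac1{12}$ there. The value $C=4$ gives $K=\frac{\log2}2\approx0.347$. On the other hand, the prefactor in (7) has order $(L/\mu)^2$, while the one in [4] has order $L/\mu$.

### 3.2 Structure of the argument

From now on the assumptions of Theorem 1 are in force, and we write

$$F_i=F(r_i),\qquad \rho=\sqrt{L/\mu}\geqslant1,\qquad q=C^2/4>1.$$

We need two standard facts about a single run of FISTA.

**Proposition 1.** *Let $z\in\mathbb R^N$, $n\geqslant1$ and $r=\mathrm{FISTA}(z,n)$. Then*

$$\text{(i)}\quad F(r)\leqslant F(z^+)\leqslant F(z)-\frac L2\|g(z)\|^2,$$

$$\text{(ii)}\quad F(r)-F^*\leqslant\frac{4L}{\mu(n+1)^2}\,(F(z)-F^*).$$

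In particular, $(F_i)$ is non-increasing. The sequence $(n_i)$ is non-decreasing by construction.

Each outcome of the doubling test gives one lemma. The test can succeed only while the runs are short.

**Lemma 1.** *Every index $j$ satisfies $n_j\leqslant2C\rho$.*

When the test fails, it certifies geometric decay since the last change of length.

**Lemma 2.** *If $0\leqslant s<t$ and $n_{s+1}=\dots=n_t$, then*

$$F_{t-1}-F_t\leqslant\left(\frac{n_t}{n_s}\right)^2\frac{F_s-F^*}{q^{\,t-s-1}}. \tag{8}$$

## 4 Proofs

### 4.1 Sketch of proof

1. A run that follows a failed exit test lowers $F$ by more than $L\varepsilon^2/2$. By Lemma 2, each length therefore occurs at most $M$ times among $n_1,n_2,\dots$
2. The distinct lengths form a geometric progression of ratio $2$. By Lemma 1, their sum is less than $4C\rho$.

### 4.2 Proof of Theorem 1

Suppose first that $\Delta<\infty$. It suffices to treat $j\geqslant1$. The distinct values among $n_1,\dots,n_j$ are $n_0,2n_0,4n_0,\dots,n_j$. Consider one of them, taken at the indices $s+1,\dots,t$, and let $m=t-s$ be its multiplicity.

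If $m\geqslant3$, then $2\leqslant t-1<j$, so the exit test was performed at step $t-1$ and failed. Proposition 1(i), Lemma 2 and $n_t\leqslant2n_s$ give

$$\frac{L\varepsilon^2}2<F_{t-1}-F_t\leqslant\frac{4\Delta}{q^{m-1}},\qquad\text{hence}\qquad q^{m-2}<\frac{16}{C^2}\frac{2\Delta}{L\varepsilon^2}.$$

Thus $m\leqslant M$, which also holds when $m\leqslant2$. By Lemma 1,

$$\sum_{i=0}^jn_i\leqslant n_0+M(n_0+2n_0+\dots+n_j)=n_0+M(2n_j-n_0)\leqslant2Mn_j\leqslant4CM\rho.$$

This is (6). The bound does not depend on $j$, so the algorithm stops.

If $\Delta=\infty$, then (6) is trivial. The algorithm still stops, by the same count applied to $n_2,\dots,n_j$ with the finite number $F_1-F^*$ in place of $\Delta$.

Finally, for $C>4$, (1) follows from (6) because $\log_+a\leqslant\log(1+a)$, $\frac{16}{C^2}\leqslant\frac{16}{C^2-16}$ and $\log q>\log(q-1)>0$. □

### 4.3 Proof of Corollary 1

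The first inequality in (7) follows from Proposition 1(i). For the second, we may assume $\Delta<\infty$. Set $\delta_i=F_i-F^*$ and $A=6\rho^2q^2=\frac{3C^4L}{8\mu}$.

We start with a standard error bound (compare [7, Proposition 4]). Let $a=F(r_i^+)-F^*$, $d=d(r_i^+,X^*)$ and $\gamma=\|g(r_i)\|$. Apply (4) with $y=r_i$ and with $x$ the projection of $r_i^+$ onto $X^*$. Using (2) and $\mu\leqslant L$, we get

$$a\leqslant\frac L2\gamma^2+L\gamma d\leqslant\frac L2\gamma^2+\frac{L^2}\mu\gamma^2+\frac\mu4d^2\leqslant\frac32\rho^2L\gamma^2+\frac a2.$$

So $a\leqslant3\rho^2L\gamma^2$, and Proposition 1(i) yields

$$\delta_{i+1}\leqslant6\rho^2(F_i-F_{i+1}). \tag{9}$$

Split $\{0,\dots,j-1\}$ into maximal intervals on which $n_i$ is constant. Let $\{s,\dots,t\}$ be one of them, with $m=t-s+1$ elements and common length $n$.

*Case $n\leqslant C\rho$.* We have $\delta_{t+1}\leqslant\delta_t\leqslant Aq^{-m}\delta_s$. This follows from (9) and Lemma 2 if $m\geqslant2$, and from $A\geqslant q$ if $m=1$. We also have $\delta_{t+1}\leqslant\delta_s$. Put $\lambda=n/(C\rho)\in(0,1]$. Since $\min\{1,b\}\leqslant b^\lambda$ for $b>0$, and $\log q\geqslant KC$,

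$$\delta_{t+1}\leqslant(Aq^{-m})^\lambda\,\delta_s\leqslant A^{\lambda}e^{-Kmn/\rho}\,\delta_s.$$

*Case $n>C\rho$.* By Lemma 1, $n/\rho\in[C,2C]$. The concave function $x\mapsto\log(x^2/4)-Kx$ is non-negative at $C$ and at $2C$, hence at $n/\rho$. Proposition 1(ii) then gives

$$\delta_{t+1}\leqslant(4\rho^2/n^2)^m\,\delta_s\leqslant e^{-Kmn/\rho}\,\delta_s.$$

The distinct lengths in the first case sum to at most $2C\rho$, so their exponents $\lambda$ sum to at most $2$. Chaining the inequalities over all the intervals gives (7). □

### 4.4 Proof of Proposition 1

Both computations are classical: see [4, Section 4.4] for (i), and [5, 6] for (ii). Set $x_{-1}=x_0$, so that the formula for $y_k$ also holds at $k=0$.

(i) The second inequality is (4) with $x=y=z$. Since $\|y_k-x_k\|\leqslant\|x_k-x_{k-1}\|$, inequality (4) with $x=x_k$ and $y=y_k$ shows that $F(x_k)+\frac L2\|x_k-x_{k-1}\|^2$ is non-increasing in $k\geqslant0$. Hence $F(x_n)\leqslant F(x_0)=F(z^+)$.

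(ii) Let $x^*$ be the projection of $x_0$ onto $X^*$. Put $e_k=F(x_k)-F^*$ and $v_k=x_k+\frac{k-1}2(x_k-x_{k-1})$. With $\theta=\frac2{k+2}$, we have

$$y_k=(1-\theta)x_k+\theta v_k,\qquad x_{k+1}=(1-\theta)x_k+\theta v_{k+1}.$$

Apply (4) with $y=y_k$ and $x=(1-\theta)x_k+\theta x^*$, use the convexity of $F$, and multiply by $(k+2)^2$:

$$(k+2)^2e_{k+1}+2L\|v_{k+1}-x^*\|^2\leqslant k(k+2)\,e_k+2L\|v_k-x^*\|^2.$$

The coefficient $k(k+2)$ vanishes at $k=0$ and never exceeds $(k+1)^2$. Summing over $0\leqslant k<n$, and then using $v_0=x_0$, (2) and (i), we obtain

$$(n+1)^2e_n\leqslant2L\|x_0-x^*\|^2\leqslant\frac{4L}\mu e_0\leqslant\frac{4L}\mu(F(z)-F^*).\qquad\square$$

### 4.5 Proof of Lemma 1

This is [4, Lemma 3]. We use the direct comparison found in [1, proof of Theorem 1] and [3, Section 3.2.2].

A finite term in (5) has $F^*\leqslant F_j<F_i\leqslant F_{i-1}$. Adding $F_j-F^*\geqslant0$ to the numerator and denominator of a fraction that is at least $1$ cannot increase it. Together with Proposition 1(ii), this gives

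$$\frac{F_{i-1}-F_j}{F_i-F_j}\geqslant\frac{F_{i-1}-F^*}{F_i-F^*}\geqslant\frac{\mu(n_{i-1}+1)^2}{4L}.$$

Thus $\tilde\mu_j\geqslant\mu$, so only lengths at most $C\rho$ can be doubled. Since $n_0=n_1\leqslant2C\leqslant2C\rho$, the lemma follows. □

### 4.6 Proof of Lemma 2

For $s\leqslant i<t$, set

$$u_i=\frac{F_i-F_t}{n_i^2}\geqslant0.$$

We claim that $qu_i\leqslant u_{i-1}$ whenever $s<i<t$. We may assume $u_i>0$. Since $t\geqslant2$ and $n_i=n_{t-1}=n_t$, the doubling test failed at step $t$. Bounding the minimum (5) by its $i$-th term, we find

$$\frac{C^2L}{n_i^2}<\tilde\mu_t\leqslant\frac{4L}{n_{i-1}^2}\,\frac{F_{i-1}-F_t}{F_i-F_t}=\frac{4L}{n_i^2}\,\frac{u_{i-1}}{u_i},$$

which proves the claim. Hence $u_{t-1}\leqslant u_s/q^{\,t-s-1}$. This gives (8), because $n_{t-1}\leqslant n_t$ and $F_t\geqslant F^*$. □
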